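# The Price and the Meaning of Cramér–Rao Privacy for Exogenous Inputs in State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A real-time state estimate of a linear Gaussian system reveals the $p$-dimensional exogenous input that drives it. A proposed remedy is to perturb the unbiased minimum-variance estimate as little as possible while keeping the trace of the Cramér–Rao lower bound (CRLB) of the current input above a level $\gamma$. This paper solves that problem, up to logarithmic factors, over all causal mechanisms with nonsingular Fisher information, including nonlinear and biased ones. Suppose that the plant and the filter are uniformly bounded and stable, or that the horizon is fixed, and impose the constraint for every input sequence from step $k_0$ on. For $p\ge2$ and large $\gamma$, the least time-averaged distortion is $\gamma^{1/(k_0p)}/k_0$, up to a factor $O(\log^3(\gamma k_0))$. For scalar inputs, and for unbiased mechanisms, it is of order $\gamma$ on horizons of at least $2k_0$. The saving comes at the expense of actual privacy. For every monotone criterion on the CRLB matrix, we identify a worst-case error that the criterion forces on all adversaries. For stable plants, after a warm-up, it forces nothing more, apart from the adversary's error without perturbation. For the trace and the determinant with $p\ge2$, this guarantee is zero: any level can eventually be met by a recursive estimator arbitrarily close to the unperturbed one. The last statement also holds for unstable time-invariant plants with a stable filter.

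## I. Introduction

State estimates are often passed to parties who should learn the state but not its cause. A building operator may need the CO$_2$ level without being entitled to the occupancy. Since the input can be recovered by differencing consecutive estimates, the estimates must be perturbed before release.

Differential privacy offers one way to calibrate the perturbation [2]. Another uses the Cramér–Rao lower bound (CRLB), which is expressed directly as a mean square error (MSE). Farokhi and Sandberg [3] posed the problem of maximizing the trace of the CRLB over data-dependent noise distributions. Because it is non-convex, they worked mainly with the trace of the Fisher information instead. Trace criteria are also used for linear sanitization in multi-agent systems [4].

Guo, Wang, Zhao and Zhang [1] brought the criterion to real-time estimation with unknown inputs. They add independent Gaussian noise to the unbiased minimum-variance estimate, and at each step choose its covariance by relaxing the problem
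$$
\text{minimize the noise power}\quad\text{subject to}\quad \operatorname{tr}\mathrm{CRLB}(\text{current input})\ge\gamma .
$$
A multi-sensor version under differential privacy appears in [5]. Ke, Wang and Zhang [6] obtained a limit valid for general mechanisms. It concerns a static parameter and a different constraint, a matrix upper bound on the Fisher information. To our knowledge, the optimum under the trace constraint over general mechanisms has not been determined.

It is also unclear what the constraint guarantees. A biased adversary with prior knowledge can beat the CRLB at some inputs [3], [7]. In one-parameter models, however, a bound that holds at *every* parameter value also bounds the worst-case error of biased estimates [8], [9]. One might expect the same here.

Three difficulties arise. First, the CRLB of a nonlinear mechanism depends on the whole input history, and the constraint must hold for all histories. Second, a mechanism sees only noisy measurements, and must use them causally. Third, a lower bound cannot assume that the adversary has any unbiased estimate. The contributions are as follows.

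- We determine the price of the trace constraint imposed from step $k_0$ on (Theorem 1). For a stable plant and filter, input dimension $p\ge2$ and large $\gamma$, it is $\gamma^{1/(k_0p)}/k_0$ up to logarithmic factors. For $p=1$, and for unbiased mechanisms such as those of [1], it is of order $\gamma$ when the horizon is at least $2k_0$.
- We classify all monotone criteria on the CRLB matrix (Theorem 2). Such a criterion certifies the largest variance that it forces in one fixed direction. For stable plants, after a warm-up, it certifies nothing more beyond the error already caused by the system noise.
- Consequently, for $p\ge2$, the trace and determinant criteria can eventually be met at any level with arbitrarily small distortion at every step, while the inputs remain as exposed as before. This needs a stable filter and a plant that is stable or time-invariant.

The last point does not invalidate the linear Gaussian mechanisms of [1]. It shows that their protection does not follow from the trace constraint alone.

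Several tools are borrowed. Lemma 2 extends the one-parameter principle of [8] to nuisance parameters by a penalization in the style of Ekeland [10]. Bounded oscillations that change derivatives drastically go back to Nash [11]. Lemma 4 uses the complex-noise device of Stefanski [12]. Lou, Bresler and Pananjady [13] simulate nonlinear location models from Gaussian data in total variation, whereas we need control of Fisher information. Splitting a Gaussian observation into independent copies is standard [14].

Section II formulates the problem. Section III determines the price of the trace criterion, and Section IV treats general criteria. Section V gives examples, and Section VI concludes.

*Notations.* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\infty$ the maximum norm, and $\succeq$ the Löwner order. $G^+$ is the Moore–Penrose inverse. A dot denotes a derivative along a specified direction. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the dimensions and on $c_0,\lambda_0$ below. They may change from line to line.

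## II. Problem formulation

On a finite horizon $T$, consider
$$
x_k=F_kx_{k-1}+G_kd_k+w_k\quad(1\le k\le T),\qquad y_k=H_kx_k+v_k\quad(0\le k\le T).
$$
The inputs $d_k\in\mathbb R^p$ are deterministic, unknown and unrestricted. Our $d_k$ is $d_{k-1}$ in [1]. The vectors $x_0\sim\mathcal N(\bar x_0,P_0)$, $w_k\sim\mathcal N(0,Q_k)$ and $v_k\sim\mathcal N(0,R_k)$ are independent, with $R_k\succ0$.

**Assumption 1.** $\operatorname{rank}(H_kG_k)=p$ for all $k$.

### A. Unbiased minimum-variance state estimate

The estimate of Kitanidis [15] starts from the Kalman estimate $s_0$ of $x_0$ and obeys
$$
s_k=F_ks_{k-1}+K_k(y_k-H_kF_ks_{k-1}),\qquad K_kH_kG_k=G_k .
$$
Put $D_k=(I-K_kH_k)F_k$. The next two assumptions involve constants $c_0$ and $\lambda_0\in(0,1)$.

**Assumption 2 (stable filter).** The matrices $P_0,F_k,G_k,G_k^+,H_k,K_k,Q_k,R_k,R_k^{-1}$ have norm at most $c_0$, and $\|D_k\cdots D_{j+1}\|\le c_0\lambda_0^{k-j}$.

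**Assumption 3 (stable plant).** $\|F_k\cdots F_{j+1}\|\le c_0\lambda_0^{k-j}$.

**Remark 1.** On a fixed horizon, every system satisfying Assumption 1 satisfies Assumptions 2 and 3 for some $c_0$. Their role is to make our constants independent of $T$.

The error $e_k=s_k-x_k$ obeys $e_k=D_ke_{k-1}-(I-K_kH_k)w_k+K_kv_k$. Hence
$$
s_k-F_ks_{k-1}=G_kd_k+n_k,\qquad n_k=K_k(H_kw_k+v_k-H_kF_ke_{k-1}).\tag{1}
$$
With $n_0=s_0-\bar x_0$, the sequence $n=(n_k)$ is centered Gaussian and does not depend on $d$. By Assumption 2,
$$
\|\operatorname{Cov}(n_j,n_k)\|\le C\lambda_0^{|j-k|}.\tag{2}
$$
We write $\nu_k=G_k^+n_k$ and $\bar d_k=G_k^+(s_k-F_ks_{k-1})=d_k+\nu_k$.

### B. Mechanisms and their CRLB

A *mechanism* releases $z_k=s_k+\alpha_k$, a measurable function of $y_{0:k}$ and of independent private randomness. Its distortion is
$$
\Delta_k=\sup_d\mathbb E_d\|\alpha_k\|^2 .
$$
For the mechanisms of [1], this is the objective $\operatorname{tr}\Sigma_k$. A mechanism is *unbiased* if $\mathbb E_d\alpha_k=0$ for all $k$ and $d$. An adversary can always form the plug-in estimate
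$$
\hat d_k=G_k^+(z_k-F_kz_{k-1})=\bar d_k+G_k^+(\alpha_k-F_k\alpha_{k-1}),
$$
which satisfies
$$
\mathbb E_d\|\hat d_k-d_k\|^2\le C(1+\Delta_{k-1}+\Delta_k).\tag{3}
$$

The vector $y_{0:k}$ is Gaussian with a fixed nonsingular covariance and a mean affine in $d_{1:k}$. Let $\psi$ be its score. The Fisher information of the release is
$$
\mathcal I_k(d)=\operatorname{Cov}_d\big(\mathbb E_d[\psi\mid z_{0:k}]\big).
$$
This is the usual information in the quadratic-mean sense, and it exists for every mechanism [16]. A mechanism is *admissible* if its distortions are finite and, as in [1], $\mathcal I_k(d)\succ0$ for all $k\ge1$ and all $d$. The CRLB $\Gamma_k(d)$ of $d_k$ is the last $p\times p$ diagonal block of $\mathcal I_k(d)^{-1}$.

Our adversary retains all past releases, while that of [1] retains a window. Discarding data only decreases Fisher information, so our constructions also meet the windowed constraint. Our lower bounds concern the full record.

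The *price* of the trace constraint from step $k_0$ on is
$$
\mathcal D(\gamma,k_0)=\inf\ \max_{k_0\le k\le T}\ \frac1k\sum_{j=0}^k\Delta_j .
$$
The infimum is over admissible mechanisms with $\operatorname{tr}\Gamma_k(d)\ge\gamma$ for all $d$ and all $k_0\le k\le T$. Taking $k_0=1$ imposes the constraint at every step.

**Lemma 1.** (a) Let $V$ be a statistic of $z_{0:k}$ with finite second moments for all $d$. Its mean is smooth, and the Jacobian $M$ of the mean satisfies
$$
(u^{\mathsf T}M\dot d)^2\le\operatorname{Var}(u^{\mathsf T}V)\,\dot d^{\mathsf T}\mathcal I_k\dot d\qquad\text{for all }u,\dot d .
$$
Thus $\mathcal I_k\succ0$ if $M$ is injective, and $\operatorname{Cov}V\succeq M\mathcal I_k^{-1}M^{\mathsf T}$ whenever $\mathcal I_k\succ0$.

(b) Let the mechanism be admissible, and consider a smooth curve through $d$ with velocity $\dot d$. Suppose that along the curve $z_{0:k}$ is a fixed function of a random element whose law is a regular one-parameter model, with Fisher information at most $\iota$ at $d$. Then $\Gamma_k(d)\succeq\dot d_k\dot d_k^{\mathsf T}/\iota$.

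*Proof.* The mean is a Gaussian convolution, and $M\dot d=\operatorname{Cov}(V,\dot d^{\mathsf T}\mathbb E[\psi\mid z_{0:k}])$. The Cauchy–Schwarz inequality gives (a).

The same identity shows that $\dot d^{\mathsf T}\mathcal I_k\dot d$ is the supremum of $(M\dot d)^2/\operatorname{Var}V$ over bounded scalar $V$. In (b), this ratio is at most $\iota$ by the one-parameter information inequality. Finally, $\mathcal I_k^{-1}\succeq\dot d\dot d^{\mathsf T}/(\dot d^{\mathsf T}\mathcal I_k\dot d)$. $\square$

### C. Privacy issue

**Example 1.** Ignore the system noise and consider one input $(t_1,t_2)\in\mathbb R^2$. For $r\ge1$ and $\eta=1/r$, put $g(t)=(1+\eta)t+\frac12\sin2t$. Release
$$
\big(g(t_1)/r,\ \ t_2/r+\sin t_1\big)+\mathcal N(0,I).
$$
Rescaling the two coordinates recovers the input with MSE $O(r^2)$. Yet, with $g'=\eta+2\cos^2t_1$,
$$
\operatorname{tr}\Gamma=\frac{r^2+r^4\cos^2t_1}{g'(t_1)^2}+r^2\ge\frac{r^4}{9}
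$$
at every input, as one checks separately for $\cos^2t_1\ge\eta$ and $\cos^2t_1<\eta$. The direction of least information turns so quickly that it never connects two distant inputs.

## III. The price of the trace criterion

**Theorem 1.** Let Assumptions 1–3 hold. There are constants $c,C,\gamma_0$, independent of $T$ and $k_0$, such that the following hold for $\gamma\ge\gamma_0$ and $1\le k_0\le T$.

(i) If $p\ge2$, then, with $m=\min\{k_0,\lceil\log(\gamma k_0)\rceil\}$,
$$
c\,\frac{\gamma^{1/(k_0p)}}{k_0}\ \le\ \mathcal D(\gamma,k_0)\ \le\ C\,m^2\log(\gamma k_0)\,\frac{\gamma^{1/(k_0p)}}{k_0}.
$$

(ii) If $p=1$ and $T\ge2k_0$, then $c\gamma\le\mathcal D(\gamma,k_0)\le C\gamma$. The same holds for every $p$ if only unbiased mechanisms are allowed.

For fixed $k_0$, the bounds in (i) differ by a single factor $\log\gamma$. For $k_0\ge\log\gamma$, the price is $1/k_0$ up to logarithmic factors. We prove (ii) and the lower bound first, and then build the mechanism from two lemmas.

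### A. Scalar inputs and lower bounds

**Lemma 2.** For an admissible mechanism, a vector $u\in\mathbb R^p$ and any scalar statistic $V$ of $z_{0:k}$,
$$
\sup_d\mathbb E_d(V-u^{\mathsf T}d_k)^2\ \ge\ \inf_d\,u^{\mathsf T}\Gamma_k(d)u .
$$

*Proof.* Suppose that the left side $\mathcal R$ is finite. Then the bias $b(d)=\mathbb E_dV-u^{\mathsf T}d_k$ is smooth and bounded. Let $\mu(d)=\mathbb E_d\hat d_{1:k}$. By (3), $\mu(d)-d$ and $\operatorname{Cov}_d\hat d_{1:k}$ are bounded.

For $\epsilon>0$, the function $b-\epsilon(1+\|\mu\|^2)^{1/2}$ therefore attains its maximum at some $d^*$. There $\nabla b=\epsilon a^{\mathsf T}\nabla\mu$ for a vector $a$ with $\|a\|\le1$. So the mean of $V-\epsilon a^{\mathsf T}\hat d_{1:k}$ has the same gradient at $d^*$ as $u^{\mathsf T}d_k$. By Lemma 1(a),
$$
u^{\mathsf T}\Gamma_k(d^*)u\le\Big(\sqrt{\mathcal R}+\epsilon\sup_d\|\operatorname{Cov}_d\hat d_{1:k}\|^{1/2}\Big)^2 .
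$$
Let $\epsilon\to0$. $\square$

*Proof of Theorem 1(ii).* The constraint gives $\gamma\le\sup_d\mathbb E_d\|\hat d_k-d_k\|^2$ for $k\ge k_0$. This follows from Lemma 2 if $p=1$, and from Lemma 1(a) if the mechanism is unbiased. Summing (3) over $k_0\le k\le T$ gives the lower bound.

For the upper bound, take $\alpha_0=0$ and $\alpha_k=F_k\alpha_{k-1}+\sqrt\gamma\,G_k\xi_k$ with independent $\xi_k\sim\mathcal N(0,I)$. This mechanism is unbiased, hence admissible, and $\Delta_k\le C\gamma$. The input $d_k$ enters $z_{0:k}$ only through $d_k+\sqrt\gamma\xi_k$, so Lemma 1(b) gives $\Gamma_k\succeq\gamma I$. $\square$

*Proof of the lower bound in Theorem 1(i).* Let $k=k_0$, $N=kp$ and $A=\sum_{j=0}^k\Delta_j$. Then $\mathbb E_d\|\hat d_{1:k}-\bar d_{1:k}\|^2\le CA$. Write $\mathbb E_d\hat d_{1:k}=d+b(d)$ and $M=I+\nabla b$.

By Assumption 3, the linear map from inputs to mean measurements has bounded norm. Together with the bound on $R_j^{-1}$, this gives $\operatorname{Cov}\psi\preceq CI$. Since $\nabla b=\mathbb E[(\hat d_{1:k}-\bar d_{1:k})\psi^{\mathsf T}]$, we get $\|\nabla b\|\le C\sqrt A$. Also, $\|\operatorname{Cov}\hat d_{1:k}\|\le C(1+A)$ by (2). Wherever $M$ is invertible, Lemma 1(a) thus yields
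$$
\gamma\le p\,\|\mathcal I_k^{-1}\|\le C(1+A)\|M^{-1}\|^2 .\tag{4}
$$
If $A$ is below a small constant, then $\|M^{-1}\|\le2$, and (4) fails for large $\gamma_0$. Hence $A\ge c$.

The function $b$ is bounded. By Brouwer's theorem, the image under $d\mapsto d+b(d)$ of the centered ball of radius $\varrho$ contains the ball of radius $\varrho-\sup\|b\|$. Comparing volumes as $\varrho\to\infty$ gives a point where $|\det M|\ge1/2$. At this point $\|M^{-1}\|\le2\|M\|^{N-1}$, so (4) gives $\gamma\le(C(1+A))^N$. Together with $A\ge c$, this proves $A\ge c\gamma^{1/N}$. $\square$

### B. A causal map that is nearly flat at every point

We now chain Example 1 through $N$ coordinates. Fix $p\ge2$, an integer $m\ge1$ and a number $r\ge1$. Put
$$
N=mp,\qquad\delta=\frac1{6N^2},\qquad\eta=\frac{\delta^2r^{-2N}}4,\qquad g(\theta)=(1+\eta)\theta+\tfrac12\sin2\theta .
$$
For a sequence $t=(t_1,t_2,\dots)$, let
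$$
\rho_i=\sum_{j=i-N+1}^{i-1}\cos t_j\quad\text{if }p\mid i\text{ and }i\ge N,
$$
and let $\rho_i=0$ otherwise. With $\theta_0=0$, define
$$
\theta_i=t_i+\delta\rho_i,\qquad f_i=\frac{g(\theta_i)}{3r}+\sin\theta_{i-1},\qquad\beta_i=(1+\delta\rho_i)(\cos\theta_i,\sin\theta_i).\tag{5}
$$
The vector $\beta_i$ is used only when $p\mid i$.

**Lemma 3.** Let $i\ge N$ be a multiple of $p$. For every real $t$ there is a direction $\dot t$, supported on the indices $i-N+1,\dots,i$, such that
$$
\max\{|\dot t_{i-1}|,|\dot t_i|\}\ge1,\qquad\|\dot\beta_i\|\ge\tfrac12,\qquad\sum_{j\le i}\dot f_j^2\le4r^{-2N},\qquad\|\dot t\|_\infty\le\frac{6r}\eta .
$$

*Proof.* Relabel these indices as $1,\dots,N$. Put $\mathsf c_j=\cos\theta_j$ and $g_j'=\eta+2\mathsf c_j^2\le3$. Then, with $\dot\theta_0=0$,
$$
\dot f_j=\frac{g'_j\dot\theta_j}{3r}+\mathsf c_{j-1}\dot\theta_{j-1},\qquad\|\dot\beta_N\|^2=\delta^2\dot\rho_N^2+(1+\delta\rho_N)^2\dot\theta_N^2 .
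$$
The map $\dot t\mapsto\dot\theta$ is unit lower triangular, with off-diagonal entries of modulus at most $\delta$. We may therefore prescribe $\dot\theta$, and then
$$
\|\dot t-\dot\theta\|_\infty\le\frac{\delta N}{1-\delta N}\|\dot\theta\|_\infty\le\frac{\|\dot\theta\|_\infty}{4N}.\tag{6}
$$
Since $p\ge2$, we have $\rho_{N-1}=0$, so $\dot t_{N-1}=\dot\theta_{N-1}$. Let $\mathsf c_*=\min_{1\le j<N}|\mathsf c_j|$.

*Case 1: $\mathsf c_*\ge\sqrt\eta$.* Choose $\dot\theta$ so that $(\dot f_1,\dots,\dot f_N)=(1,0,\dots,0)$. Put $\omega_0=1$ and $\omega_j=|\mathsf c_j\dot\theta_j|$. Then $|\dot\theta_j|=3r\omega_{j-1}/g'_j$.

For $j<N$ we have $g'_j\le3\mathsf c_j^2$, so $\omega_j\ge r\omega_{j-1}/|\mathsf c_j|$. Thus $\omega=\omega_{N-1}$ satisfies
$$
\omega\ge\frac{r^{N-1}}{\mathsf c_*},\qquad|\dot t_{N-1}|\ge\omega,\qquad r\omega\le|\dot\theta_N|\le\frac{3r\omega}\eta,\qquad|\dot\theta_j|\le\frac\omega{\mathsf c_*}\quad(j<N).
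$$
If $\mathsf c_*\le1/r$, then $\omega\ge r^N$. Otherwise $\|\dot\theta\|_\infty=|\dot\theta_N|$, and (6) gives $|\dot t_N|\ge r^N/2$.

In either event, both $\max\{|\dot t_{N-1}|,|\dot t_N|\}$ and $|\dot\theta_N|$ are at least $\max\{\omega,r^N/2\}$. Dividing the direction by this number gives all four claims.

*Case 2: $|\mathsf c_j|<\sqrt\eta$ for some $1\le j<N$.* Let $\dot\theta$ be the $j$th unit vector. The only nonzero derivatives among $\dot f_1,\dots,\dot f_N$ are $\dot f_j\le\eta$ and $\dot f_{j+1}=\mathsf c_j$. Their Euclidean norm is at most $2\sqrt\eta=\delta r^{-N}$.

Moreover, $|\cos t_j|\le\sqrt\eta+\delta N<1/2$, so $|\sin t_j|\ge3/4$. By (6),
$$
|\dot\rho_N|=\Big|\sum_{l<N}\dot t_l\sin t_l\Big|\ge\frac34-\frac14=\frac12 .
$$
Since $\dot\theta_N=0$, we have $|\dot t_N|=\|\dot\beta_N\|=\delta|\dot\rho_N|\ge\delta/2$. Multiplying the direction by $2/\delta$ gives the claims. $\square$

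### C. Removing the measurement noise

Evaluating (5) at noisy inputs would destroy the cancellations in Lemma 3. The next lemma produces an observation of $f(t)$ whose noise law is almost independent of $t$. Let $\varphi(x)=1/(\pi\cosh x)$, a probability density.

**Lemma 4.** Let $f$ be entire on $\mathbb C^M$ and real on $\mathbb R^M$. Suppose that $\sum_j|\partial_jf|\le\Lambda$ on the strip $\|\operatorname{Im}t\|_\infty\le1$, where $\Lambda\ge1$. Let $\tau>0$ satisfy
$$
\ell:=\frac1{2\Lambda^2\tau^2}\ge2,\qquad\varepsilon:=Me^{-\ell}\le\frac12 .
$$
There is a randomized map, not depending on $t$, that turns $Y\sim\mathcal N(t,\tau^2I_M)$ into $\zeta=f(t)+\chi$, where $\chi$ has a density $\varphi_t$ with
$$
\tfrac12\varphi\le\varphi_t\le C\varphi,\qquad|\partial_x\varphi_t|\le C\varphi,\qquad|\dot\varphi_t|\le C\Lambda\varepsilon\|\dot t\|_\infty\varphi .\tag{7}
$$
Here $C$ is an absolute constant.

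*Proof.* For real $x$ and $|y|\le1$, we have $\operatorname{Re}\cosh(x+\mathrm iy)\ge\frac12\cosh x$ and $|\sinh(x+\mathrm iy)|\le\cosh x$. Hence
$$
\operatorname{Re}\varphi(x+\mathrm iy)>0,\qquad|\varphi(x+\mathrm iy)|\le2\varphi(x),\qquad|\varphi'(x+\mathrm iy)|\le4\varphi(x).\tag{8}
$$
Shifting the contour shows that $x\mapsto\operatorname{Re}\varphi(x+\mathrm iy)$ integrates to one.

Draw $W\sim\mathcal N(0,I_M)$, conditioned on the event $\mathcal A=\{\Lambda\tau\|W\|_\infty\le1\}$. Then $|\operatorname{Im}f(Y+\mathrm i\tau W)|\le1$. Draw $\zeta$ from the density
$$
x\mapsto\operatorname{Re}\varphi\big(x-f(Y+\mathrm i\tau W)\big).
$$

To analyze this map, let $W$ be unconditioned and put
$$
Z=\frac{Y-t}\tau+\mathrm iW,\qquad\Xi=f(t+\tau Z)-f(t),\qquad U=\Lambda\tau\|Z\|_\infty,\qquad\mathcal B=\{U\le1\}\subset\mathcal A .
$$
On $\mathcal A$ we have $|\Xi|\le U$, $|\operatorname{Im}\Xi|\le1$ and, for fixed $Z$, $|\dot\Xi|\le2\Lambda\|\dot t\|_\infty$.

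On the polydisc $\mathcal B$, the function $Z\mapsto\varphi(x-\Xi)$ is holomorphic. The law of $Z$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives
$$
\mathbb P(\mathcal A)\,\varphi_t(x)=\mathbb P(\mathcal B)\,\varphi(x)+\mathbb E\big[\operatorname{Re}\varphi(x-\Xi)\,1_{\mathcal A\setminus\mathcal B}\big].\tag{9}
$$
The last term is nonnegative, and it is the only term on the right that depends on $t$.

Since $\mathbb P(U>u)\le Me^{-\ell u^2}$, we have $\mathbb P(\mathcal B)\ge1/2$ and
$$
\mathbb E[e^U1_{U>1}]\le Me^{1-\ell}\Big(1+\frac1{\ell-1}\Big)\le6\varepsilon .
$$
Also, $\varphi(x-\operatorname{Re}\Xi)\le e^U\varphi(x)$ on $\mathcal A$. Applying (8) to (9) and to its derivatives proves (7). $\square$

By (7), $\mathbb E\chi^2\le C$, and the derivative of $\mathbb E\chi$ along $\dot t$ has modulus at most $C\Lambda\varepsilon\|\dot t\|_\infty$. The Fisher informations of $\chi$ and $\zeta$ along $\dot t$ are at most, respectively,
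$$
C\Lambda^2\varepsilon^2\|\dot t\|_\infty^2\qquad\text{and}\qquad C\dot f^2+C\Lambda^2\varepsilon^2\|\dot t\|_\infty^2 .\tag{10}
$$

### D. The mechanism

*Proof of the upper bound in Theorem 1(i).*

**1) Parameters.** Take $m$ as in the theorem, and put
$$
N=mp,\qquad q=\lfloor k_0/m\rfloor,\qquad\kappa=k_0^{-1/2},\qquad r^{2N}=C_1\gamma k_0,
$$
where the absolute constant $C_1\ge1$ is fixed in Step 4. Considering the two possible values of $m$ shows that
$$
r^2\le C\gamma^{1/(k_0p)}.\tag{11}
$$
Call the times $q,2q,\dots$ *active* and the other positive times *passive*. List the coordinates of the active inputs in order as $d_{(1)},d_{(2)},\dots$. Set $t_i=h\,d_{(i)}$, with $h$ chosen below.

Consider the functions $f_i$ and the two components of each $\beta_i$ in (5). Each has at most $N+1$ arguments, and each $t_j$ is an argument of at most $3N$ of them. On the strip of Lemma 4,
$$
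\delta|\rho_i|\le\tfrac16,\qquad\sum_j|\partial_j\theta_i|\le\tfrac76,\qquad|\operatorname{Im}\theta_i|\le\tfrac76 .
$$
So all these functions satisfy that lemma with one absolute constant $\Lambda$.

The logarithms of $N$, $r^N$ and $1/\eta$ are $O(\log(\gamma k_0))$. We can therefore take $\tau^{-2}=C\log(\gamma k_0)$ so large that the hypotheses of Lemma 4 hold and
$$
\varepsilon\le c_1\eta\,r^{-N-1}/N,\tag{12}
$$
where $c_1$ is a small absolute constant.

**2) Independent copies.** Let $\Sigma=\operatorname{Cov}(n_{0:T})$, which has bounded norm by (2). Let $S$ have one row for each pair consisting of a function and one of its arguments $t_j$. That row extracts $\bar d_{(j)}-d_{(j)}$ from $n$. Then $S^{\mathsf T}S\preceq CN\Pi$, where $\Pi$ is the projection onto the active times.

Choose $\sigma^2=CN\ge1$ such that $\Omega=\sigma^2I-S\Sigma S^{\mathsf T}\succeq\sigma^2I/2$. Before time zero, draw
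$$
\xi\sim\mathcal N(0,\Omega),\qquad\xi'=-\Sigma S^{\mathsf T}\Omega^{-1}\xi .
$$
Then $Sn+\xi\sim\mathcal N(0,\sigma^2I)$. This vector is uncorrelated with $n'=n+\xi'$, hence independent of it.

Furthermore, $\operatorname{Cov}\xi'\preceq C\Sigma\Pi\Sigma$. By (2), $\mathbb E\|\xi'_j\|^2\le C\sum_{l\text{ active}}\lambda_0^{2|j-l|}$, so
$$
\sum_{j\le k}\mathbb E\|\xi'_j\|^2\le Ck/q\qquad(k\ge q).\tag{13}
$$

Set $h=\tau/\sigma\le1$. Adding the entries of $\xi$ to $\bar d_{(j)}$ and multiplying by $h$ gives each function its own $\mathcal N(t_j,\tau^2)$ observation of each argument. These observations are available causally, and they are independent of one another and of $n'$.

Apply Lemma 4 to each function with fresh randomness. This yields $\zeta_i=f_i(t)+\chi_i$ and $\tilde\beta_i=\beta_i(t)+\chi'_i$.

**3) Release and distortion.** At an active time $k$, let $\tilde d_k$ have the coordinates
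$$
\tilde d_{(i)}=\frac{3r\,\zeta_i}{(1+\eta)h}.
$$
At a passive time, let
$$
\tilde d_k=\bar d_k+G_k^+\xi'_k+\kappa\tilde\beta_i=d_k+G_k^+n'_k+\kappa\tilde\beta_i .
$$
Here $i$ indexes the last coordinate of the latest active input, and $\tilde\beta_i$ is padded with zeros to dimension $p$. This term is omitted before the first active time. Define
$$
\alpha_0=\xi'_0,\qquad\alpha_k=F_k\alpha_{k-1}+(I-G_kG_k^+)\xi'_k+G_k(\tilde d_k-\bar d_k).
$$
By (1),
$$
z_0=\bar x_0+n'_0,\qquad z_k-F_kz_{k-1}=(I-G_kG_k^+)n'_k+G_k\tilde d_k .\tag{14}
$$

From (5) and (7), $\mathbb E(\tilde d_{(i)}-d_{(i)})^2\le Cr^2/h^2$ and $\mathbb E\|\tilde\beta_i\|^2\le C$, uniformly in $d$. Assumption 3 and (13) then give, for $k\ge k_0$,
$$
\frac1k\sum_{j=0}^k\Delta_j\le C\Big(\frac{r^2}{qh^2}+\kappa^2\Big)\le C\,\frac{r^2m^2\log(\gamma k_0)}{k_0}.
$$
The last step uses $q\ge k_0/(2m)$ and $h^{-2}=CN\log(\gamma k_0)$. By (11), this is the claimed cost.

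**4) Admissibility and the constraint.** By (14), $\hat d_k=\tilde d_k$. The Jacobian of $\mathbb E_d\tilde d_{1:k}$ is lower triangular. Its passive diagonal entries equal one. Its active diagonal entries are at least
$$
\frac{3r}{1+\eta}\Big(\frac\eta{3r}-C\Lambda\varepsilon\Big),
$$
which is positive by (12). So the mechanism is admissible by Lemma 1(a).

Fix $d$ and $k\ge k_0$. Let $i$ index the last active coordinate up to time $k$. Since $mq\le k_0$, we have $i\ge N$. Move $t$ along the direction of Lemma 3. At the same time, move each passive input $d_j$ so that $d_j+\kappa\beta(t)$ stays constant, where $\beta$ is the function used at time $j$.

Along this curve, (14) expresses $z_{0:k}$ as a fixed function of the independent quantities $n'$, $(\zeta_j)_{j\le i}$ and $(\chi'_j)_{j\le i}$. The law of $n'$ is constant. At most $3N$ of the other scalar components have a varying law. By (10), (12) and Lemma 3, their total Fisher information is at most
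$$
Cr^{-2N}+CN\varepsilon^2(6r/\eta)^2\le C_2r^{-2N},
$$
with an absolute constant $C_2\ge1$.

If $k$ is active, then $\|\dot d_k\|\ge1/h\ge1$. If $k$ is passive, then $\|\dot d_k\|=\kappa\|\dot\beta_i\|\ge\kappa/2$. Lemma 1(b) with $C_1=4C_2$ gives
$$
\operatorname{tr}\Gamma_k(d)\ge\frac{\kappa^2r^{2N}}{4C_2}=\gamma.\qquad\square
$$

**Remark 2.** By (3), the plug-in adversary has time-averaged MSE at most $C(1+\mathcal D)$ against a nearly optimal mechanism. For $p\ge2$ and large $\gamma$, this is far below $\gamma$. Minimizing distortion under the trace constraint thus selects mechanisms that do not deliver the advertised error.

## IV. What a CRLB criterion certifies

A *criterion* is a nonempty set $\mathcal K$ of positive definite $p\times p$ matrices such that $\Gamma\in\mathcal K$ and $\Gamma'\succeq\Gamma$ imply $\Gamma'\in\mathcal K$. Define
$$
\gamma(\mathcal K)=\sup_{\|u\|=1}\ \inf_{\Gamma\in\mathcal K}u^{\mathsf T}\Gamma u .
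$$

**Theorem 2.** Let Assumptions 1 and 2 hold, and let $\mathcal K$ be a criterion.

(i) If an admissible mechanism has $\Gamma_k(d)\in\mathcal K$ for all $d$, then every estimate $V$ based on $z_{0:k}$, biased or not, satisfies
$$
\sup_d\big\|\mathbb E_d(V-d_k)(V-d_k)^{\mathsf T}\big\|\ge\gamma(\mathcal K).
$$

(ii) Suppose also that Assumption 3 holds, or that $F_k\equiv F$ and $G_k\equiv G$. For every $\epsilon>0$ there are a step $k_0$, independent of $T$, and an admissible mechanism such that $\Gamma_k(d)\in\mathcal K$ for all $d$ and all $k\ge k_0$. For all $d$ and all $k\ge1$, this mechanism satisfies
$$
\Delta_k\le C(\gamma(\mathcal K)+\epsilon),\qquad
\mathbb E_d(\hat d_k-d_k)(\hat d_k-d_k)^{\mathsf T}\preceq\operatorname{Cov}\nu_k+C_0(\gamma(\mathcal K)+\epsilon)I .
$$
It uses a bounded number of real registers and operations per step. Under Assumption 3, $C_0=1$. Otherwise $C$ and $C_0$ also depend on $F$ and $G$.

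The term $\operatorname{Cov}\nu_k$ is the plug-in error against the unperturbed filter. For stable plants, the theorem therefore identifies the guaranteed worst-direction error up to this additive term. The proof needs one more lemma.

**Lemma 5.** If $\gamma'>\gamma(\mathcal K)$, there is $B$ such that $\gamma'I+B(I-uu^{\mathsf T})\in\mathcal K$ for every unit vector $u$.

*Proof.* Given $u$, choose $\Gamma_u\in\mathcal K$ with $u^{\mathsf T}\Gamma_uu<\gamma'$. By the Schur complement criterion, $\gamma'I+B_u(I-uu^{\mathsf T})\succ\Gamma_u$ for large $B_u$. This strict inequality persists when $u$ is replaced by nearby unit vectors. Cover the sphere by finitely many such neighborhoods and take the largest $B_u$. $\square$

*Proof of Theorem 2.* Part (i) is Lemma 2 applied to each unit vector $u$. We prove (ii) in four steps.

**1) Bounded perturbations.** Under Assumption 3, put $L=0$. Otherwise choose $L$ so that $F+GL$ is nilpotent on the controllable subspace. For a driving sequence $\upsilon$, set
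$$
\alpha_0=0,\qquad\alpha_k=(F_k+G_kL)\alpha_{k-1}+G_k\upsilon_k,\qquad(\mathcal T\upsilon)_k=\upsilon_k+L\alpha_{k-1}.
$$
Both $\upsilon\mapsto\alpha$ and $\mathcal T$ have exponentially decaying impulse responses, and $\mathcal T$ is unit lower triangular. By (1),
$$
z_k-F_kz_{k-1}=G_k(d+\mathcal T\upsilon)_k+n_k .
$$
So the release is a function of $n$ and $\mathcal T^{-1}d+\upsilon$.

Divide time into blocks of length $q$. We choose multipliers $a_k\in\{1,\dots,p+1\}$. Let $U_k^b$ be the response of $\mathcal T$ at time $k$ to the matrix input that equals $a_jI$ on block $b$ and zero elsewhere. These matrices are uniformly bounded.

For $k$ in block $b$, we have $U^b_k=a_kI+E_k$, where $E_k$ is determined by earlier multipliers. One of the $p+1$ choices of $a_k$ is at distance at least $1/2$ from the spectrum of $-E_k$. With that choice, $|\det U_k^b|\ge2^{-p}$, so $\|(U_k^b)^{-1}\|\le C$. If $L=0$, take $a_k=1$.

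**2) The mechanism.** Let $\beta:\mathbb R^{p-1}\to\mathbb R^p$ be a smooth periodic parametrization of a torus hypersurface. Its Jacobian $\nabla\beta$ is Lipschitz and uniformly injective. For $p=2$, take $\beta(t)=(\cos t,\sin t)$. For $p=1$, omit $\beta$ and Step 3.

Let $P$ extract the first $p-1$ coordinates. For parameters $\kappa\le1$ and $\lambda$, put $t_0=0$ and
$$
t_b=\frac\lambda q\sum_{j\in\text{block }b}P(U_j^b)^{-1}\bar d_j .
$$
For $k$ in block $b$, set
$$
\upsilon_k=\kappa a_k\big(\beta(t_{b-1})+\xi_b\big)+\sqrt{\gamma''}\,\xi'_k,\qquad\gamma''=\gamma(\mathcal K)+\epsilon/2,\tag{15}
$$
where all $\xi_b,\xi'_k$ are independent $\mathcal N(0,I_p)$ vectors. All quantities can be updated recursively.

Since $\mathbb E_d\upsilon_k$ depends only on earlier inputs, the Jacobian of $\mathbb E_d\hat d$ is unit lower triangular. Hence the mechanism is admissible. Also, $\Delta_k\le C(\gamma''+\kappa^2)$.

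The error $\hat d_k-d_k$ is the sum of three terms: $\nu_k$, a term of mean square at most $C\kappa^2$, and the independent centered term $\sqrt{\gamma''}(\mathcal T\xi')_k$. The last has covariance at most $C_0\gamma''I$, with $C_0=1$ when $L=0$. Both displayed bounds of the theorem follow once $\kappa$ is small enough, whatever $\lambda$ and $q$ are. Fix such a $\kappa$.

**3) A large CRLB on a hyperplane.** Fix $d$ and a time $k$ in block $b\ge2$. Let $t^\circ=\mathbb E_dt_{b-1}$. By (2), $\mathbb E\|t_{b-1}-t^\circ\|^2\le C\lambda^2/q$. For $\omega\in\mathbb R^{p-1}$, take the direction
$$
\dot d_j=\lambda^{-1}U_j^{b-1}P^{\mathsf T}\omega-\kappa\,U_j^b\,\nabla\beta(t^\circ)\,\omega,\qquad j\le k .
$$
It gives $\dot t_{b-1}=\omega$ and leaves earlier phases unchanged.

Given $n$, its effect on $\mathcal T^{-1}d+\upsilon$ is the same as that of shifting the means of $\xi_{b-1}$ and $\xi_b$. Their respective velocities are
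$$
\frac{P^{\mathsf T}\omega}{\kappa\lambda}\qquad\text{and}\qquad\big(\nabla\beta(t_{b-1})-\nabla\beta(t^\circ)\big)\omega .
$$
So Lemma 1(b) applies with
$$
\iota=\Big(\frac1{\kappa^2\lambda^2}+\frac{C\lambda^2}q\Big)\|\omega\|^2 .\tag{16}
$$
Take $q=\lceil\kappa^2\lambda^4\rceil$. For large $\lambda$,
$$
\|\dot d_k\|\ge(c\kappa-C/\lambda)\|\omega\|\ge\tfrac12c\kappa\|\omega\| .
$$
Thus $\dot d_k$ ranges over a hyperplane $u^\perp$, where the unit vector $u$ depends on $k$ and $d$. To test $\Gamma_k(d)$ against any vector, choose $\dot d_k$ to be its projection onto $u^\perp$. This gives
$$
\Gamma_k(d)\succeq c\,\kappa^4\lambda^2(I-uu^{\mathsf T}).\tag{17}
$$

**4) Meeting the criterion.** The input $d_k$ enters $z_{0:k}$ only through $d_k+\sqrt{\gamma''}\xi'_k$. Hence $\Gamma_k(d)\succeq\gamma''I$. Put $\gamma'=\gamma(\mathcal K)+\epsilon/4$. A convex combination with (17) yields
$$
\Gamma_k(d)\succeq\gamma'I+\Big(1-\frac{\gamma'}{\gamma''}\Big)c\,\kappa^4\lambda^2(I-uu^{\mathsf T}).
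$$
By Lemma 5, this implies $\Gamma_k(d)\in\mathcal K$ once $\lambda$ is large. The choice of $\lambda$ does not depend on $d$, $k$ or $T$. Take $k_0=q+1$. $\square$

## V. Examples

### A. Common criteria

For $p\ge2$ and $\gamma>0$, the definition gives the following values.

| Constraint on $\Gamma$ | $\gamma(\mathcal K)$ |
|---|---|
| $\operatorname{tr}\Gamma\ge\gamma$, or $\det\Gamma\ge\gamma$, or $\lambda_{\max}(\Gamma)\ge\gamma$ | $0$ |
| $\operatorname{tr}(W\Gamma)\ge\gamma$, with $W\succeq0$ of rank at least two | $0$ |
| $\lambda_{\min}(\Gamma)\ge\gamma$ | $\gamma$ |
| $\Gamma_{ii}\ge\gamma$ for every $i$ | $\gamma$ |
| $\operatorname{tr}\Gamma^{-1}\le1/\gamma$ | $\gamma$ |

In the first two rows, the constraint can be met with an arbitrarily small variance along any given $u$, by making $\Gamma$ large on $u^\perp$. Under the hypotheses of Theorem 2(ii), these criteria can be satisfied with arbitrarily small distortion and arbitrarily little added protection. The last three rows bind every adversary in the worst case.

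### B. Building occupancy with two zones

Take two independent copies of the building model of [1]:
$$
F=0.75I,\qquad G=1.75I,\qquad H=I,\qquad Q=0.1I,\qquad R=0.05I .
$$
Here $s_k=y_k$ for $k\ge1$, and $\nu_k=(w_k+v_k-0.75v_{k-1})/1.75$ for $k\ge2$. So $\mathbb E\|\nu_k\|^2<0.117$. After the first block, the average of one coordinate of $\nu_k$ over a block of length $q\ge100$ has variance at most $0.034/q$.

Use (15) with $L=0$, $\kappa=0.2$ and no white-noise term. Then (16) holds with $C=0.034$, and $\|\dot d_k\|=\kappa|\omega|$. Optimizing over $\lambda$ gives, for every input sequence and every $k>2q$,
$$
\operatorname{tr}\Gamma_k(d)\ge0.02\sqrt q,\qquad\mathbb E_d\|\hat d_k-d_k\|^2\le(\sqrt{0.117}+0.2)^2+0.08<0.38 .
$$
The reported privacy level grows without bound with $q$, while the adversary's MSE stays below $0.38$. With a single zone, Lemma 2 rules this out.

## VI. Conclusion

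For stable plants and filters with vector inputs, the least distortion needed to keep the trace of the CRLB above a large level $\gamma$ from step $k_0$ on is $\gamma^{1/(k_0p)}/k_0$, up to logarithmic factors. This is far below the linear price for scalar inputs and for unbiased mechanisms, and the mechanisms that achieve it reveal the inputs. A monotone CRLB criterion certifies the worst-case error $\gamma(\mathcal K)$ against all adversaries. For stable plants, after a warm-up, it certifies nothing further beyond the unperturbed error. Designs that allow nonlinear, biased releases should therefore constrain the CRLB in fixed directions.

Two questions remain open. We have not determined the logarithmic factors in Theorem 1(i). Nor have we extended its horizon-independent constants to unstable plants.
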